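# Hyper Temporal Networks without Games

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Consistency Theorem for Multi-Head Networks

**Abstract.** Hyper Temporal Networks (HyTNs) extend Simple Temporal Networks with disjunctions of difference constraints that share a timepoint. Comin, Posenato and Rizzi proved that a multi-head HyTN is consistent exactly when it has no negative cycle, in a suitably generalized sense. For integral weights they also showed how to find a feasible schedule or a negative cycle in pseudo-polynomial time. Their proof rests on positional determinacy and strategy synthesis for Mean Payoff Games. We derive both results from one elementary loop: postpone the tail of a violated hyperarc by a fixed step, and record that hyperarc. If some timepoint is postponed too far, the recorded hyperarcs reachable from it form a negative cycle. The proof uses no result on games or shortest paths. It gives the characterization for real weights, and time $O(nmW)$ for integral weights, where $n$ is the number of timepoints, $m$ the size of the network and $W$ the largest absolute weight.

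## 1 Introduction

Planning and workflow systems often have to decide whether a set of quantitative temporal requirements can be met. The basic model is the *Simple Temporal Network* (STN) [8], a weighted directed graph in which an arc $(u,v,w)$ requires a schedule $s$ to satisfy $s(v)-s(u)\le w$. An STN admits a feasible schedule exactly when it has no cycle of negative weight, and the Bellman-Ford algorithm finds one of the two.

An STN cannot say that an event waits only for the first of several predecessors. To express such requirements, Comin, Posenato and Rizzi [6] introduced *Hyper Temporal Networks* (HyTNs). Their main result concerns multi-head networks $\mathcal H=(V,\mathcal A)$ and has two parts.

- A network is consistent exactly when it has no generalized negative cycle. If the weights are integral, the schedule can be taken integral [6, Sect. 4].
- For integral weights, time $O((|V|+|\mathcal A|)mW)$ suffices to decide consistency and to produce a feasible schedule or a negative cycle [6, Sect. 6]. Here $m$ is the size of the network and $W$ its largest absolute weight.

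Their proof translates the network into a Mean Payoff Game. It uses positional determinacy [9] and shortest-path potentials to justify the translation, and the algorithm of Brim et al. [5] to solve the game. The negative cycle comes from a further strategy synthesis on a subgame.

### 1.1 Contribution

We prove both parts directly, with the time bound $O(|V|mW)$. The algorithm is value iteration with a fixed step, together with Bellman-Ford parent pointers. We stop it at the first value above $(|V|-1)W$ and inspect the pointers at that moment. Every pointer arc then satisfies one inequality. Summed along paths, it shows that the pointers reachable from the offending node form a generalized cycle. Summed around circuits, it shows that this cycle is negative.

The ingredients are known: value iteration and its counters [5], the argument on the most recently updated pointer [4, 7], and the pointer inequality [1]. Our contribution is the observation that they suffice for the whole theorem. In particular, the cut-off needs no prior justification by determinacy or by a small-model theorem, because crossing it exhibits the certificate. Section 7 compares the argument with earlier ones.

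**Organization.** Section 2 runs the algorithm on an example, and Section 3 fixes notation. Section 4 defines consistency and negative cycles and states the characterization. Section 5 contains the algorithm and the proofs of both parts. Section 6 recovers the connection with games as a corollary. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Motivating Example

Consider timepoints $x,y,z$ and the constraints
$$A_1:\ s(x)\ge\min\{s(y),\,s(z)+1\},\qquad A_2:\ s(y)\ge s(x)+1 .$$
Start with all times equal to $0$. While some constraint fails, add $1$ to the timepoint on its left-hand side and let that timepoint point to the constraint:
$$(0,0,0)\xrightarrow{A_2}(0,1,0)\xrightarrow{A_1}(1,1,0)\xrightarrow{A_2}(1,2,0).$$
The last schedule is feasible. The pointers lead from $x$ to $y$ and back, which in an STN would prove inconsistency. Here it does not, since $A_1$ also leads to $z$, which has no pointer.

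Now add the constraint $A_3:\ s(z)\ge s(x)$. The run can continue as
$$(1,2,0)\xrightarrow{A_3}(1,2,1)\xrightarrow{A_1}(2,2,1)\xrightarrow{A_2}(2,3,1).$$
Every timepoint reachable from $y$ now has a pointer, and the pointers refute the network. The first alternative of $A_1$ contradicts $A_2$, and the second contradicts $A_3$. We will show that a sufficiently late timepoint always yields such a refutation.

## 3 Background and Notation

Graphs are finite, directed and weighted, with arcs written $(u,v,w)$. A *circuit* is a simple directed cycle; we reserve the word "cycle" for Definition 3. The weight of a circuit is the sum of its arc weights. For any real function $s$ on the nodes, the differences $s(v)-s(u)$ over the arcs of a circuit sum to zero.

**Definition 1 (Multi-Head HyTN).** A *multi-head HyTN* $\mathcal H=(V,\mathcal A)$ consists of finite sets of nodes and hyperarcs. A hyperarc $A=(t_A,H_A,w_A)$ has a *tail* $t_A\in V$, a nonempty set of *heads* $H_A\subseteq V\setminus\{t_A\}$, and a weight $w_A(v)\in\mathbb R$ for each head $v$.

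From now on, HyTN means multi-head HyTN. We write
$$n=|V|,\qquad m=\sum_{A\in\mathcal A}(|H_A|+1),\qquad W=\max_{A\in\mathcal A,\ v\in H_A}|w_A(v)|,$$
with $W=0$ if there are no hyperarcs. As in [5, 6], arithmetic operations have unit cost. Time bounds concern integral weights and assume $W\ge1$, since for $W=0$ the all-zero schedule satisfies every constraint.

A *selection* is a partial map $a$ from $V$ to $\mathcal A$ such that $a(u)$, when defined, has tail $u$. Its graph $G_a$ has node set $V$ and an arc $(u,v,w_{a(u)}(v))$ for each $u$ in the domain of $a$ and each head $v$ of $a(u)$. This graph has no loops.

## 4 Negative Cycles and Consistency Property

The next two definitions are those of [6].

**Definition 2 (Consistency).** A schedule $s:V\to\mathbb R$ is *feasible* if
$$s(t_A)\ \ge\ \min_{v\in H_A}\{s(v)-w_A(v)\}\qquad\text{for every }A\in\mathcal A. \tag{1}$$
A HyTN is *consistent* if it has a feasible schedule.

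We call the inequalities $s(v)-s(t_A)\le w_A(v)$, for $v\in H_A$, the *components* of $A$. Thus (1) says that each hyperarc has a satisfied component.

**Definition 3 (Negative Cycle).** A *cycle* is a pair $(S,\mathcal C)$, with $\emptyset\ne S\subseteq V$ and $\mathcal C\subseteq\mathcal A$, such that:

1. $S=\bigcup_{A\in\mathcal C}(H_A\cup\{t_A\})$;
2. each $u\in S$ is the tail of exactly one hyperarc $a(u)\in\mathcal C$.

The cycle is *negative* if every circuit of $G_a$ has strictly negative weight. A HyTN without negative cycles is *conservative*.

One direction of the characterization is easy. We include its proof, which is essentially the one in [6].

**Lemma 1.** *A consistent HyTN is conservative.*

*Proof.* Let $s$ be feasible and let $(S,\mathcal C)$ be a cycle. For each $u\in S$, a satisfied component of $a(u)$ gives an arc $(u,v,w)$ of $G_a$ with $v\in S$ and $w\ge s(v)-s(u)$. Following such arcs eventually closes a circuit, and its weight is at least $0$. So the cycle is not negative. ∎

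We state the full characterization here and prove it in the next section.

**Theorem 1.** *A multi-head HyTN with real weights is consistent if and only if it is conservative. If its weights are integral, it has an integral feasible schedule if and only if it is conservative.*

## 5 The Algorithm

Algorithm 1 takes a HyTN with real weights and a step $\varepsilon>0$. Any eligible hyperarc may be chosen in line 2. We say that line 3 *raises* the node $r$.

> **Algorithm 1:** `scheduleOrNegativeCycle`$(\mathcal H,\varepsilon)$
>
> 1. Set $s(v)\leftarrow0$ for all $v\in V$, and let $a$ be the empty selection.
> 2. **while** some $A\in\mathcal A$ has $s(t_A)+\varepsilon\le\min_{v\in H_A}\{s(v)-w_A(v)\}$ **do**
> 3. $\qquad r\leftarrow t_A;\quad s(r)\leftarrow s(r)+\varepsilon;\quad a(r)\leftarrow A$;
> 4. $\qquad$**if** $s(r)>(n-1)W$ **then return** $(S,\{a(u):u\in S\})$, where $S$ is the set of nodes reachable from $r$ in $G_a$, including $r$.
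> 5. **return** $s$.

Because of line 4, no node is raised more than $(n-1)W/\varepsilon+1$ times, so the algorithm halts. If it halts in line 5, then $s$ takes values in $[0,(n-1)W]$ and
$$s(t_A)+\varepsilon\ >\ \min_{v\in H_A}\{s(v)-w_A(v)\}\qquad\text{for every }A\in\mathcal A. \tag{2}$$
The next lemma deals with the other exit.

**Lemma 2.** *If Algorithm 1 halts in line 4, its output is well defined and is a negative cycle.*

*Proof.* Consider the final $s$ and $a$, and an arc $(u,v,w)$ of $G_a$. The last raise of $u$ was caused by $a(u)$. By the test in line 2, $s(v)\ge s(u)+w$ held just after that raise. Since then $s(u)$ has not changed, and $s(v)$ can only have grown. Hence
$$s(v)\ \ge\ s(u)+w,\quad\text{strictly if $v$ was raised after the last raise of $u$.} \tag{3}$$

*The output is a cycle.* Each $v\in S$ is reached from $r$ by a path of at most $n-1$ arcs, each of weight at least $-W$. Summing (3) along this path gives
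$$s(v)\ \ge\ s(r)-(n-1)W\ >\ 0 .$$
So $v$ has been raised, and $a(v)$ is defined. Its tail is $v$, and its heads lie in $S$ because they too are reachable from $r$. Both conditions of Definition 3 follow.

*The cycle is negative.* Take any circuit of $G_a$, and let $v$ be its most recently raised node. As there are no loops, (3) is strict for the arc of the circuit entering $v$. Summing (3) around the circuit shows that its weight is less than $0$. ∎

*Proof of Theorem 1.* By Lemma 1, it remains to find a feasible schedule for a conservative network. On such a network, Lemma 2 forces Algorithm 1 to halt in line 5, for every $\varepsilon>0$.

If the weights are integral, take $\varepsilon=1$. Then $s$ and both sides of (2) are integral, so (2) implies (1).

For real weights, let $s_k$ be the output for $\varepsilon=1/k$. The $s_k$ lie in the compact set $[0,(n-1)W]^V$, so a subsequence converges. Passing to the limit in (2) shows that its limit satisfies (1). ∎

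The algorithmic part now only requires counting operations.

**Theorem 2.** *Let $\mathcal H=(V,\mathcal A)$ be a multi-head HyTN with integral weights. In time $O(nmW)$, and hence in time $O((|V|+|\mathcal A|)mW)$, one run of Algorithm 1 with $\varepsilon=1$:*

1. *decides whether $\mathcal H$ is consistent;*
2. *returns a feasible schedule $s:V\to\{0,\dots,(n-1)W\}$ if it is;*
3. *returns a negative cycle if it is not.*

*Proof.* As just seen, line 5 returns an integral feasible schedule in the stated range. Line 4 returns a negative cycle by Lemma 2, and then $\mathcal H$ is inconsistent by Lemma 1. This proves the three items, apart from the time bound.

By integrality, a hyperarc passes the test in line 2 exactly when none of its components is satisfied. Store the number of satisfied components of each hyperarc, and keep the hyperarcs whose number is zero in a doubly linked list. Line 2 then takes constant time.

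Store also, for each node $u$, the list of the $d(u)$ components in which $s(u)$ occurs. Only these are affected by a raise of $u$, so the raise and all updates cost $O(d(u))$. Each component involves two nodes, so $\sum_u d(u)\le2m$. Each node is raised at most $(n-1)W+1$ times, so the loop costs $O(nmW)$ in total. Initialization and the single graph search in line 4 cost $O(n+m)$. ∎

**Remark 1.** Replacing $s$ by $-s$ turns a *multi-tail* constraint $s(h)\le\max_{v\in T}\{s(v)+w(v)\}$ into one of the form (1). Both theorems therefore transfer to networks with only multi-tail hyperarcs, by reversing every hyperarc. As in [6], they do not cover networks mixing the two kinds, for which that paper proves consistency NP-complete.

## 6 Mean Payoff Games

The proof of the main result is complete. We now show that the two equivalences behind the reductions of [6] follow from it.

A *Mean Payoff Game* is a weighted graph $G$ without loops, parallel arcs or sinks, whose nodes are divided between Player 0 and Player 1. We use the finite form of the game, as [6] does. The owner of the current node moves a pebble along an outgoing arc, until a node repeats. Player 0 wins if the circuit so closed has negative weight, and Player 1 wins otherwise.

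The two constructions of [6] are the following.

- The network $\mathcal H_G$ has the same nodes as the game $G$. Each arc leaving a node of Player 0 becomes a hyperarc with one head. All arcs leaving a node of Player 1 together become one hyperarc. Weights are kept.
- The game $G_{\mathcal H}$ is defined when every node of $\mathcal H$ is the tail of some hyperarc. Player 0 owns $V$ and Player 1 owns $\mathcal A$. The arcs are $(t_A,A,0)$ and $(A,v,w_A(v))$, for $A\in\mathcal A$ and $v\in H_A$.

**Corollary 1.**

1. *$\mathcal H_G$ is consistent if and only if Player 1 can force a win from every node of $G$.*
2. *If every node of $\mathcal H$ is a tail, then $\mathcal H$ is consistent if and only if Player 1 can force a win from every node of $G_{\mathcal H}$.*

*Proof.* For item 1, suppose that $s$ is feasible for $\mathcal H_G$. Then $w\ge s(v)-s(u)$ holds for every arc $(u,v,w)$ leaving a node of Player 0, and for some arc leaving each node of Player 1. By using only such arcs, Player 1 ensures that the circuit closed has nonnegative weight.

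If instead $\mathcal H_G$ is inconsistent, Theorem 1 gives a negative cycle $(S,\mathcal C)$, with selection $a$. Let Player 0 follow $a(u)$ at each node $u\in S$ that Player 0 owns. At the other nodes $u\in S$, the hyperarc $a(u)$ contains all available moves. A play starting in $S$ therefore follows arcs of $G_a$, and it closes a negative circuit.

For item 2, apply item 1 to $G_{\mathcal H}$. The network of this game has one extra variable $s(A)$ for each hyperarc, and the constraints
$$s(t_A)\ \ge\ s(A)\ \ge\ \min_{v\in H_A}\{s(v)-w_A(v)\}.$$
These are solvable exactly when (1) is. ∎

## 7 Related Work

Constraints of the form (1) predate HyTNs. Möhring, Skutella and Stork [12] studied them as AND/OR precedence constraints. They used generalized cycles as obstructions to feasibility and established the equivalence with Mean Payoff Games. Bezem, Nieuwenhuis and Rodríguez-Carbonell [2] studied them as max-atoms. They justify a pseudo-polynomial relaxation procedure by a small-model property, and they develop an inference system to certify unsatisfiability. Here Lemma 2 supplies both the bound on the schedule and the certificate. Grigoriev and Podolskii [11] proved a related min-plus duality by way of Mean Payoff Games.

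Without its pointers, Algorithm 1 is a fixed-step version of the value iteration of Brim et al. [5]. The idea of a cut-off and the counters in Theorem 2 come from that work. Its correctness proof draws on positional determinacy. Determinacy has elementary proofs, such as the induction of Björklund, Sandberg and Vorobyov [3], but that induction does not give the pseudo-polynomial bound. On this route one still has to analyze an algorithm and to compute a strategy for Player 0.

The use of the most recently raised node is the textbook argument that a circuit of Bellman-Ford parent pointers is negative [7, Ch. 24]. Brihaye et al. [4] similarly record the choice made at the last update, to obtain a strategy that closes only negative circuits in min-cost reachability games. For parity games, Gazda and Willemse [10] obtain the second player's strategy from a modified progress-measure algorithm.

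The closest work we know is that of Benerecetti, Dell'Erba and Mogavero [1], on games with integral weights. They maintain a measure together with a strategy that changes only when the measure grows. The non-strict form of (3) is one of their invariants, and another expresses the sign condition on circuits. Their aim is to accelerate convergence and compute the whole winning partition. They alternate two lifting operators, and they isolate closed winning sets by an inner fixpoint computation and a layer-by-layer treatment of escaping positions. Lemma 2 shows that the theorem of [6] needs none of this: the order of raises is arbitrary, and one reachability search finds the closed set.

Circuits of weight zero are often removed from games by perturbing and rescaling the weights, which multiplies $W$ by about $n$; see, for example, Ohlmann [13]. The strict case of (3) makes that step unnecessary here.

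Finally, recent preprints announce quasipolynomial [14] and strongly polynomial [15] bounds for Mean Payoff Games. We do not use these results, and we do not claim that Algorithm 1 is the fastest way to check consistency.

## 8 Conclusions and Future Work

For multi-head HyTNs, one inequality on parent pointers yields the negative-cycle characterization for real weights. For integral weights it also yields integral schedules and all three algorithmic statements of [6], in time $O(nmW)$. The correspondence with Mean Payoff Games follows as a corollary.

The proof of Lemma 2 uses the cut-off only to show that every node reachable from $r$ has been raised. The algorithm may therefore stop as soon as this happens. The experiments in [6] found inconsistent networks to be the slower cases, and it would be useful to measure how much this earlier test saves on them.
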